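# VERTICAL BLOCK HIDDEN $Z$- AND $K$-MATRICES WITH UNKNOWN BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the blocks of a vertical block hidden $Z$- or $K$-matrix can be recovered from its rows. If the size of each block is prescribed, at most one assignment of rows to blocks gives a vertical block hidden $K$-matrix, and for rational data it can be found, or shown not to exist, in polynomial time. The existence problem becomes NP-complete if the sizes are free, or are prescribed only up to order. It is also NP-complete to decide whether the rows of a square matrix can be permuted to give a hidden $Z$-matrix. We deduce that two combinatorial cubes with the same facet normals have the same normal fan, whereas recognizing the facet normals of a combinatorial product of segments and triangles is NP-complete.

**Key words.** generalized linear complementarity problem, vertical block hidden $Z$-matrices, hidden $K$-matrices, assignment problem, NP-completeness, combinatorial cubes

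**AMS subject classifications.** 90C33, 15B48, 52B11, 68Q17

**1. Introduction.** Let $M\in R^{m\times k}$ and $q\in R^m$, and let the rows of $M$ be divided into blocks indexed by nonempty sets $J_1,\dots,J_k$. The vertical linear complementarity problem of Cottle and Dantzig [2] asks for $w\in R^m$ and $z\in R^k$ with

$$w-Mz=q,\quad w\ge 0,\quad z\ge 0, \tag{1.1}$$

$$z_j\prod_{i\in J_j}w_i=0,\quad j=1,\dots,k. \tag{1.2}$$

When each block is a single row this is the ordinary linear complementarity problem [3].

Mangasarian [8] found a class of square matrices, now called hidden $Z$-matrices, for which the problem can be solved by one linear program. Mohan and Neogy [9] extended the class to vertical block matrices and characterized it by a least element property. They also studied the subclass of vertical block hidden $K$-matrices. Square hidden $K$-matrices correspond to linear programs over combinatorial cubes; see Pang and Chandrasekaran [13] and Morris and Lawrence [10]. Klaus [7] develops the block version, in which cubes become products of simplices, and relates it to discounted Markov decision processes. There the blocks are the states and the rows are actions.

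Once the blocks are given, the hidden $K$-property can be tested by linear programming; see Pang [12], [9, Remark 4.1], and [7, Proposition 3.16]. A related test is due to Dantzig and Veinott [4]. They decide whether a system of equations in nonnegative variables can be transformed into a totally Leontief substitution system; see also [14]. They need no blocks, but they need the right-hand side, which in our setting is the objective vector of the linear program that solves (1.1)–(1.2).

The system (1.1) makes no reference to the blocks. This suggests the following question, which we have not found in the literature. *Given only the matrix $M$, can one tell whether its rows can be assigned to blocks so that it becomes vertical block hidden $Z$ or hidden $K$, and is the assignment determined by $M$?* Neither the blocks nor the objective vector is known here.

The answer depends on what is known about the block sizes.

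| Information given | Hidden $K$ | Hidden $Z$ |
|---|---|---|
| The size of each block | at most one assignment; polynomial time (Theorems 3.1, 3.2) | NP-complete, even for square matrices (Theorem 4.2) |
| The sizes up to order | NP-complete, even for sizes 1 and 2 (Theorem 4.2) | NP-complete (Theorem 4.2) |
| Nothing | NP-complete (Theorem 4.1) | NP-complete (Theorem 4.1) |

The positive result says that the blocks are those of an assignment of maximum product. Such assignments are a familiar means of moving large entries to the diagonal before elimination [11], [5], and we use the same duality between assignments and scalings. The uniqueness has a geometric consequence. Products of simplices of given dimensions have their normal fan determined by their facet normals precisely when all these dimensions are equal. Earlier work on the deformations of such polytopes [1] keeps the normal fan fixed.

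Section 2 contains the definitions and the known facts that we use. Section 3 proves uniqueness and gives the algorithm. Section 4 proves the hardness results, and section 5 treats polytopes.

**2. Definitions and notation.** We write $x^t$ for the transpose, $e_j$ for the $j$th unit vector, $e$ for the vector of ones, and $M_{i\cdot}$ for the $i$th row of $M$. Vector inequalities are componentwise. In statements about complexity all data are rational.

A square matrix is a $Z$-matrix if its off-diagonal entries are nonpositive, a $P$-matrix if its principal minors are positive, and a $K$-matrix if it is both. A $Z$-matrix $C$ is a $K$-matrix iff $Cv>0$ for some $v>0$. In that case $C^t$ is a $K$-matrix and $C^{-1}\ge0$. See [3, section 3.11].

DEFINITION 2.1. *An* arrangement *of $M\in R^{m\times k}$ is a map $\varphi$ from $\{1,\dots,m\}$ onto $\{1,\dots,k\}$. Its $j$th* block *is $\varphi^{-1}(j)$, and its* type *is $(m_1,\dots,m_k)$, where $m_j=|\varphi^{-1}(j)|$.*

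Thus an arrangement of a square matrix is a permutation of its rows. Put $A=\left[\begin{smallmatrix}I\\ M\end{smallmatrix}\right]$. The $j$th *class* of rows of $A$ consists of the $j$th row of $I$ and the rows of $M$ in block $j$. A *$\varphi$-basis* is a $k\times k$ matrix $W$ whose $j$th row is taken from the $j$th class. It is a *representative submatrix* if all its rows come from $M$. The determinants of the $\varphi$-bases other than $I$ are the principal minors of the representative submatrices.

DEFINITION 2.2. *A matrix $X\in R^{k\times k}$ is* compatible *with $\varphi$ if $X$ is a $Z$-matrix and $(MX)_{il}\le0$ whenever $l\ne\varphi(i)$. The arrangement $\varphi$ is* hidden $Z$ *if there are a compatible $X$ and vectors $r\ge0$, $s\ge0$ with $r^tX+s^tMX>0$. It is* hidden $K$ *if, in addition, every representative submatrix is a $P$-matrix.*

These are Definitions 2.4 and 4.1 of [9], applied to $M$ with its rows sorted by $\varphi$. Note that $X$ is compatible iff $WX$ is a $Z$-matrix for every $\varphi$-basis $W$.

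DEFINITION 2.3. *A vector $p\in R^k$ is* admissible *for $\varphi$ if every $\varphi$-basis $W$ is nonsingular and the solution $y$ of $W^ty=p$ is positive.*

LEMMA 2.1 (see [9, Lemma 2.1 and Theorem 4.1]). *Let $\varphi$ be a hidden $Z$ arrangement of $M$, with $X$ as in Definition 2.2.*

(i) *$WX$ is a $K$-matrix for some $\varphi$-basis $W$.*

(ii) *$\varphi$ is hidden $K$ iff $Mx>0$ for some $x>0$. In that case there is a $v>0$ with $Xv>0$ and $MXv>0$.*

The next lemma is also known; see [13], [10] for square matrices and [7, Theorem 3.15 and Proposition 3.16] in general. We include the proof for completeness.

LEMMA 2.2. *For an arrangement $\varphi$ of $M$ the following are equivalent:*

(a) *$\varphi$ is hidden $K$.*

(b) *There is a compatible $X$ with $Xe>0$ and $MXe>0$.*

(c) *There is an admissible $p$.*

*If $p$ is admissible, then $Q=\{y\ge0: A^ty=p\}$ is bounded, and its vertices are exactly the basic solutions belonging to the $\varphi$-bases.*

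*Proof.* (a) ⇒ (b). Take $v$ from Lemma 2.1(ii) and replace $X$ by $X\operatorname{diag}(v)$.

(b) ⇒ (c). For each $\varphi$-basis $W$, the $Z$-matrix $WX$ satisfies $WXe>0$, so it is a $K$-matrix. Let $p=(X^t)^{-1}e$. Then $(W^t)^{-1}p=((WX)^t)^{-1}e>0$.

(c) ⇒ (a). Each $\varphi$-basis $W$ gives a nondegenerate vertex of $Q$. Let $a$ be a row of $A$ outside $W$. Exchanging $a$ with the row of $W$ in the same class gives another such vertex. This vertex is therefore the other end of the edge along which $a$ enters. So all edges at these vertices are bounded and lead to vertices of the same kind. Since the graph of $Q$ is connected, the last assertion of the lemma follows.

In particular, no point of $Q$ vanishes on all of class $j$. By Farkas' lemma there is an $x^j$ with $p^tx^j>0$ and $ax^j\le0$ for every row $a$ outside class $j$. The matrix $X=(x^1,\dots,x^k)$ is compatible and $p^tX>0$. The basis $I$ shows that $p>0$, so $\varphi$ is hidden $Z$ with $r=p$, $s=0$. If $W^ty=p$, then $y>0$ and $y^tWX>0$, so $WX$ is a $K$-matrix. Hence $\det WX>0$ for every $\varphi$-basis $W$, including $I$. It follows that $\det W>0$. ∎

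*Remark* 2.1. Condition (b) is a system of linear inequalities in $X$, so a given arrangement can be tested for the hidden $K$-property in polynomial time. Similarly, $\varphi$ is hidden $Z$ iff there are a $\varphi$-basis $W$ and a compatible $X$ with $WXe>0$. Necessity follows from Lemma 2.1(i) by scaling the columns of $X$. For sufficiency, $WX$ is a $K$-matrix, and a vector $y>0$ with $y^tWX>0$ supplies $r$ and $s$. Thus $\varphi$, or the pair $(\varphi,W)$, is a certificate that can be checked by linear programming. All the problems in section 4 therefore belong to NP.

**3. Recovering the blocks from their sizes.** We begin with a necessary condition and a sufficient condition of the same form.

LEMMA 3.1. *Let $p$ be admissible for $\varphi$. Then $p>0$, and for each row $i$, with $j=\varphi(i)$,*

$$M_{ij}>0\quad\text{and}\quad \frac{M_{il}}{p_l}<\frac{M_{ij}}{p_j}\quad\text{for all } l\ne j. \tag{3.1}$$

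*Proof.* The basis $I$ gives $p>0$. Let $W$ be obtained from $I$ by replacing row $j$ with $M_{i\cdot}$. The equations $W^ty=p$ read $M_{ij}y_j=p_j$ and $y_l+M_{il}y_j=p_l$ for $l\ne j$. Now use $y>0$. ∎

LEMMA 3.2. *Let $\varphi$ be an arrangement of $M$ and let $p>0$. Suppose that for each row $i$, with $j=\varphi(i)$,*

$$M_{ij}>0\quad\text{and}\quad \frac{|M_{il}|}{p_l}\le\frac1{2k}\,\frac{M_{ij}}{p_j}\quad\text{for all } l\ne j. \tag{3.2}$$

*Then $\varphi$ is hidden $K$.*

*Proof.* Let $D=\operatorname{diag}(p)$ and $X=D^{-1}\left(I-\frac{1}{k+1}ee^t\right)$. Then $X$ is a $Z$-matrix and $Xe=D^{-1}e/(k+1)>0$. Put $a=M_{i\cdot}D^{-1}$ and $j=\varphi(i)$. By (3.2), $ae\ge (k+1)a_j/(2k)>0$. Hence $(MXe)_i=ae/(k+1)>0$, and for $l\ne j$,

$$(MX)_{il}=a_l-\frac{ae}{k+1}\le\frac{a_j}{2k}-\frac{a_j}{2k}=0.$$

Lemma 2.2 applies. ∎

Call an arrangement $\psi$ *positive* if $M_{i\psi(i)}>0$ for every $i$.

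THEOREM 3.1. *A matrix $M\in R^{m\times k}$ has at most one hidden $K$ arrangement of each type. If $\varphi$ is one, then $\varphi$ is positive and*

$$\prod_{i=1}^m M_{i\varphi(i)}>\prod_{i=1}^m M_{i\psi(i)} \tag{3.3}$$

*for every positive arrangement $\psi\neq\varphi$ of the same type.*

*Proof.* Let $p$ be admissible for $\varphi$. By Lemma 3.1, $\varphi$ is positive, and

$$0<M_{i\psi(i)}/p_{\psi(i)}\le M_{i\varphi(i)}/p_{\varphi(i)}$$

for all $i$, with strict inequality whenever $\psi(i)\ne\varphi(i)$. Multiply these inequalities. On both sides the denominators have product $\prod_jp_j^{m_j}$, so (3.3) follows. Two different hidden $K$ arrangements of the same type would satisfy (3.3) in both directions. ∎

THEOREM 3.2. *Given $M$ and a type, one can find the hidden $K$ arrangement of that type, or decide that there is none, in polynomial time. In particular, at most one row permutation of a square matrix is a hidden $K$-matrix, and it can be found in polynomial time.*

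*Proof.* Form a bipartite graph with the $m$ rows on one side and $m_j$ copies of each column $j$ on the other. Join row $i$ to the copies of $j$ when $M_{ij}>0$, with weight $M_{ij}$. Perfect matchings give exactly the positive arrangements of the required type. If there is no perfect matching, the answer is negative.

Otherwise find a perfect matching whose product of weights is largest. For this, run the usual augmenting path algorithm with Bellman–Ford path computations [15, Chapter 17], using products and quotients in place of sums and differences. Each label is a product of $O(m)$ entries and reciprocals of entries, so the computation is exact and polynomial.

By Theorem 3.1 the resulting arrangement is the only candidate. Test it by Lemma 2.2(b). ∎

COROLLARY 3.1. *An $m\times k$ matrix, $m\ge k$, has at most $\binom{m-1}{k-1}$ hidden $K$ arrangements, and this bound is attained for all $m\geq k$. For fixed $k$ they can all be listed in polynomial time.*

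*Proof.* There are $\binom{m-1}{k-1}$ types, so only the attainment needs proof. Let $\beta=2k$ and $M_{il}=\beta^{2il}$. Given a type, put $n_l=m_1+\dots+m_l$ and $n_0=0$, and let $\varphi(i)=j$ for $n_{j-1}<i\le n_j$. Let $p_1=1$ and $p_{l+1}=\beta^{2n_l+1}p_l$. Then

$$\frac{M_{i,l+1}/p_{l+1}}{M_{il}/p_l}=\beta^{2(i-n_l)-1}.$$

This is at least $\beta$ for $l<\varphi(i)$ and at most $1/\beta$ for $l\ge\varphi(i)$. So (3.2) holds. ∎

*Example* 3.1. Neither half of the hidden $K$-property gives uniqueness on its own. Every arrangement of a nonpositive matrix is hidden $Z$. The matrices

$$\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&0&1\\1&1&0\\0&1&1\end{bmatrix}$$

are both $P$-matrices and have the same rows. Their diagonal products are equal, so by Theorem 3.1 neither is hidden $K$.

**4. Hardness results.** We now show that the hypotheses of Theorem 3.2 cannot be dropped unless P = NP. We reduce from 3-colorability and from unweighted maximum cut, both of which are NP-complete [6]. All matrices that we construct have integer entries of polynomially bounded magnitude, after scaling.

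THEOREM 4.1. *It is NP-complete to decide whether a matrix $M$ has a hidden $K$ arrangement, and likewise a hidden $Z$ arrangement, when the type is not prescribed. This remains true if $Me>0$ and every row of $M$ has exactly two nonzero entries.*

*Proof.* Let $G$ be a graph, and let $H$ consist of two disjoint copies of $G$. Number the vertices of $H$ as $1,\dots,k$, and put

$$\tau=(2k)^3,\qquad \alpha=\tau^{-3},\qquad \Gamma=\{1,\,1+\alpha,\,1+2\alpha,\,\dots,\,\tau\}.$$

The matrix $M$ has the following rows:

$$F_{wu}=e_w^t-\alpha e_u^t\quad\text{for all ordered pairs } w\ne u,$$

$$S_{uv}^\rho=e_u^t+\rho e_v^t\quad\text{for all ordered pairs } u,v \text{ adjacent in } H \text{ and all } \rho\in\Gamma.$$

Its size is polynomial in $k$, and $\tau^3M$ is integral. Since $Me>0$, Lemma 2.1(ii) shows that its hidden $Z$ and hidden $K$ arrangements coincide. We show that one exists iff $G$ is 3-colorable.

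Let $\kappa$ be a proper coloring of $H$ with colors $0,1,2$, and put $p_v=(2k\tau)^{\kappa(v)}$. Assign $F_{wu}$ to block $w$, so that no block is empty. Assign $S^\rho_{uv}$ to whichever of $u,v$ has the smaller color. Condition (3.2) holds for $F_{wu}$ because

$$2k\alpha\,p_w/p_u\le 2k\alpha(2k\tau)^2=1.$$

It holds for $S^\rho_{uv}$ because $1\le\rho\le\tau$, while $p_u$ and $p_v$ differ by a factor of at least $2k\tau$. So this arrangement is hidden $K$.

Conversely, let $\varphi$ be hidden $K$ and let $p$ be admissible. Scale $p$ so that its largest coordinate is $p_w=1$. By Lemma 3.1, each $F_{wu}$ is in block $w$. Consider an edge $uv$ in the copy of $G$ that does not contain $w$, with $p_u\le p_v$. We claim that

$$p_v>\tau(p_u+\alpha). \tag{4.1}$$

By Lemma 3.1, the row $S^\rho_{uv}$ is in block $u$ or block $v$, and in the latter case $p_v<\rho p_u$. In particular, $S^1_{uv}$ is in block $u$. Let $\rho$ be the largest element of $\Gamma$ for which $S^\rho_{uv}$ is in block $u$. Take the $\varphi$-basis $W$ with $F_{wu}$ in position $w$, $S^\rho_{uv}$ in position $u$, and rows of $I$ elsewhere. Solving $W^ty=p$ gives

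$$y_w=1,\qquad y_u=p_u+\alpha,\qquad y_v=p_v-\rho(p_u+\alpha).$$

Hence $p_v>\rho(p_u+\alpha)$. If $\rho<\tau$, then $S^{\rho+\alpha}_{uv}$ is in block $v$. As $p_u\le1\le\rho$, this gives

$$p_v<(\rho+\alpha)p_u\le\rho(p_u+\alpha),$$

a contradiction. So $\rho=\tau$, and (4.1) holds.

By (4.1), $p_v>\tau^{-2}$ and $p_v>\tau p_u$. Thus $p_u$ and $p_v$ cannot lie in the same one of the intervals $(0,\tau^{-2}]$, $(\tau^{-2},\tau^{-1}]$, $(\tau^{-1},1]$. These intervals define a 3-coloring of $G$. ∎

For the next reduction let $G=(V,E)$ be a graph without isolated vertices, let $1\le c\le|E|$ be an integer, and put $N=2|E|-c+1$. We define a matrix $B$ with $n=2+|V|+|E|$ rows and $k=n+|V|$ columns. There are two columns $g,h$, two columns $v^+,v^-$ for each $v\in V$, and a column $f$ for each $f\in E$. The rows, written as linear forms, are

$$\begin{aligned}
R_g(x)&=x_g+x_h-\sum_{v\in V}x_{v^+},\\
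R_h(x)&=x_h-\sum_{v\in V}x_{v^-},\\
R_v(x)&=x_{v^+}+x_{v^-}+\sum_{f\ni v}x_f\qquad (v\in V),\\
R_f(x)&=Nx_f+x_g\qquad (f\in E).
\end{aligned}$$

Let $\tilde B=\left[\begin{smallmatrix}B\\ I\end{smallmatrix}\right]$, where $I$ has order $k$. The vector $\bar x=e_g+e_h+\sum_fe_f$ satisfies $B\bar x\ge e$. Hence $\tilde Bx>0$ for $x=\bar x+\epsilon e$ with small $\epsilon>0$. By Lemma 2.1(ii), every hidden $Z$ arrangement of $\tilde B$ is hidden $K$.

LEMMA 4.1. *$G$ has a cut with at least $c$ edges iff $\tilde B$ has a hidden $K$ arrangement in which every block has at most two rows.*

*Proof.* Suppose $\varphi$ is such an arrangement. By Lemma 3.1, every row lies in a block in whose column it has a positive entry. So the unit row $e_j^t$ of $\tilde B$ lies in block $j$, and the rows of $B$ lie in distinct blocks. It follows in turn that $R_h$ lies in block $h$, that $R_g$ lies in block $g$, and that $R_f$ lies in block $f$. Finally, $R_v$ lies in a block $v^*\in\{v^+,v^-\}$.

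Let $S=\{v:v^*=v^+\}$, and let $\gamma$ be the number of edges between $S$ and $V\setminus S$. For an edge $f$ put $a_f=|f\cap S|$ and $b_f=|f\setminus S|$. Then

$$\sum_{f\in E}\max(a_f,b_f)=2|E|-\gamma. \tag{4.2}$$

Let $p>0$ be admissible. We solve $W^ty=p$ for four kinds of $\varphi$-bases, each specified by the rows of $B$ that it uses.

1. With $R_g$ alone, $y_h=p_h-p_g$. So $p_h>p_g$.
2. With all the rows $R_f$, $y_g=p_g-\sum_fp_f/N$. So $Np_g>\sum_fp_f$.
3. With $R_g,R_u,R_v$, where $f=uv$ is an edge, we have $y_{u^*}+y_{v^*}=p_{u^*}+p_{v^*}+a_fp_g$ and $y_f=p_f-y_{u^*}-y_{v^*}$. So $p_f>a_fp_g$.
4. With $R_h,R_u,R_v$, the same computation gives $p_f>b_fp_h\ge b_fp_g$.

By (4.2), $N>2|E|-\gamma$. This means that $\gamma\ge c$.

Conversely, let $S\subseteq V$ define a cut with $\gamma\ge c$ edges, and define $a_f,b_f$ as before. Put $(v^*,v^\circ)=(v^+,v^-)$ for $v\in S$ and $(v^*,v^\circ)=(v^-,v^+)$ otherwise. Assign the rows to blocks as above. Let $X$ have the columns

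$$\begin{aligned}
x^g&=e_g-\frac1N\sum_fe_f, & x^h&=e_h-e_g,\\
x^{v^*}&=e_{v^*}, & x^{v^\circ}&=e_{v^\circ}-\bar x,
\end{aligned}$$

$$x^f=e_f-e_{u^*}-e_{v^*}-b_fe_h-\max(a_f-b_f,0)\,e_g\qquad(f=uv).$$

Then $X$ is a $Z$-matrix. For compatibility we need $R(x^j)\le0$ for each row $R$ of $B$ outside block $j$. For $j=g,h,v^*$ this is immediate. For $j=v^\circ$ it holds because $B\bar x\ge e$ and the entries in column $v^\circ$ of $B$ are at most 1. For $j=f$ we have $R_h(x^f)=0$ and $R_w(x^f)=0$ for every $w\in V$. Also $R_{f'}(x^f)\le0$ for $f'\ne f$, and

$$R_g(x^f)=a_f-b_f-\max(a_f-b_f,0)\le0.$$

Choose $0<\delta<1/(5|E|)$, and put

$$p_g=1,\qquad p_h=1+\delta,\qquad p_{v^*}=\delta,\qquad p_f=\max(a_f,b_f)+5\delta.$$

Choose each $p_{v^\circ}$ larger than $p_g+p_h+\sum_fp_f$. Then $p^tx^h=p^tx^{v^*}=\delta$, $p^tx^{v^\circ}>0$, and $p^tx^f=(3-b_f)\delta>0$. By (4.2),

$$p^tx^g=1-\frac{2|E|-\gamma+5\delta|E|}{N}\ge\frac{1-5\delta|E|}{N}>0.$$

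So the arrangement is hidden $Z$ with $r=p$ and $s=0$. It is therefore hidden $K$. ∎

THEOREM 4.2. *The following problems are NP-complete.*

(i) *Given a matrix and a multiset of block sizes, decide whether there is a hidden $K$ arrangement with these sizes in some order. This holds even if all sizes are 1 or 2, and also with hidden $Z$ in place of hidden $K$.*

(ii) *Given a square matrix, decide whether some permutation of its rows is a hidden $Z$-matrix.*

*Proof.* (i) The matrix $\tilde B$ has $n+k$ rows. An arrangement has all its blocks of size at most two iff it has $n$ blocks of size 2 and $k-n$ blocks of size 1. Apply Lemma 4.1.

(ii) Append $k-n$ zero rows to $B$ to obtain a square matrix $M$. Suppose $M$ has a hidden $Z$ arrangement, with $X,r,s$ as in Definition 2.2. Delete the zero rows, and add the unit row $e_j^t$ to block $j$ for every $j$. This gives an arrangement of $\tilde B$ with blocks of size at most two. The matrix $X$ is still compatible. The vector $r^tX+s^tMX$ is unchanged if the new rows get multiplier zero. So this arrangement is hidden $Z$, and hence hidden $K$.

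Conversely, take a hidden $K$ arrangement of $\tilde B$ with blocks of size at most two. As in the proof of Lemma 4.1, the rows of $B$ lie in distinct blocks. Delete the unit rows, and put one zero row into each block that becomes empty. The matrix $X$ of Lemma 2.2(b) is a $K$-matrix and is compatible with this arrangement of $M$. So the arrangement is hidden $Z$ with $r=(X^t)^{-1}e$ and $s=0$. Lemma 4.1 completes the proof. ∎

*Remark* 4.1. If $Mx>0$ for some $x>0$, problem (ii) is solvable in polynomial time by Lemma 2.1(ii) and Theorem 3.2. Our hard instances have zero rows. We do not know the complexity of (ii) for nonsingular matrices.

**5. Facet normals of products of simplices.** So far the matrix $M$ has supplied one row of each class, namely $e_j^t$. In this section even that information is withheld.

A $d$-dimensional polytope in $R^d$ is a *combinatorial product of simplices* of dimensions $d_1,\dots,d_k\ge1$ if it is combinatorially equivalent to $\Delta^{d_1}\times\dots\times\Delta^{d_k}$. Such a polytope is simple and has $d+k$ facets. The facets fall into $k$ classes, of sizes $d_j+1$. A *transversal* is a set containing one element of each class. The sets of facets that do not contain a given vertex are exactly the transversals. Thus the outer facet normals, together with their partition into classes, determine the normal fan and are determined by it. The case $d_1=\dots=d_k=1$ is that of *combinatorial cubes*.

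Suppose that $d+k$ vectors in $R^d$ are partitioned into $k$ classes of size at least two, and let $T$ be a transversal. If the $d$ vectors outside $T$ are linearly independent, change coordinates so that they become $-e_1,\dots,-e_d$. The vectors of $T$ then form the columns of a $d\times k$ matrix $M_T$. Define $\varphi_T(i)=j$ if $-e_i$ is in the same class as column $j$.

LEMMA 5.1. *The given vectors are the outer facet normals of a combinatorial product of simplices, with the given classes, iff the vectors outside $T$ are linearly independent and $\varphi_T$ is a hidden $K$ arrangement of $M_T$.*

*Proof.* Suppose such a polytope exists. The facets outside $T$ meet in a simple vertex, so their normals are independent. Move this vertex to the origin. The polytope becomes

$$\{u\in R^d: u\ge0,\ M_T^tu\le p\} \tag{5.1}$$

for some $p$. With slack variables this is the set $Q$ of Lemma 2.2. Every transversal is the support of a vertex of $Q$, so $p$ is admissible.

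Conversely, let $p$ be admissible. By Lemma 2.2, (5.1) is bounded, its vertices are nondegenerate, and their supports are the transversals. Each class has at least two elements, so each inequality is tight at some vertex and defines a facet. The vertex-facet incidences are those of the required product. ∎

THEOREM 5.1. *Let $d_1,\dots,d_k\ge1$. The following are equivalent:*

(a) *Any two combinatorial products of simplices of dimensions $d_1,\dots,d_k$ that have the same outer facet normals have the same normal fan.*

(b) *$d_1=\dots=d_k$.*

*In particular, the facet normals of a combinatorial cube determine which facets are opposite.*

*Proof.* (b) ⇒ (a). The two polytopes give two partitions of the same set of normals into $k$ classes of size $d_1+1$. Form a bipartite multigraph on the two families of classes, with one edge for each normal. It is regular, so by König's theorem it has a perfect matching. Thus the partitions have a common transversal $T$.

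By Lemma 5.1, the partitions give two hidden $K$ arrangements of the same matrix $M_T$. Both have type $(d_1,\dots,d_1)$, so they coincide by Theorem 3.1. Hence the partitions coincide, and so do the fans.

(a) ⇒ (b). Suppose that $d_1\ne d_2$, and put $\nu=d_1+d_2+2$. For an integer $l$ with $2\le l\le\nu-2$, let

$$Q_l=\Big\{y\in R^\nu: y\ge0,\ \sum_i y_i=1,\ \sum_i i\,y_i=l+\tfrac12\Big\}.$$

The supports of its vertices are the pairs $\{i,i'\}$ with $i\le l<i'$. So $Q_l$ is a combinatorial product of two simplices, with classes $\{1,\dots,l\}$ and $\{l+1,\dots,\nu\}$.

The polytopes $Q_{d_1+1}$ and $Q_{d_2+1}$ both have factors of dimensions $d_1$ and $d_2$. They lie in parallel affine subspaces. After translation into the same subspace, they have the same facet normals but different classes. Taking the product of each with $\Delta^{d_3}\times\dots\times\Delta^{d_k}$ contradicts (a). ∎

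Allowing two different dimensions also makes recognition hard.

THEOREM 5.2. *It is NP-complete to decide whether a given finite set of rational vectors is the set of outer facet normals of a combinatorial product of simplices whose factors all have dimension 1 or 2.*

*Proof.* The partition into classes is a certificate, by Lemma 5.1 and Remark 2.1. For hardness, take $\tilde B$ from section 4, which has $d=n+k$ rows. Consider the vectors $-e_1,\dots,-e_d$ together with the $k$ columns of $\tilde B$. If $G$ has a cut with at least $c$ edges, Lemmas 4.1 and 5.1 give the required polytope.

Conversely, suppose such a polytope exists. It has $d+k$ facets, and hence $k$ classes. After a translation it has the form $\{u\ge0:\tilde B^tu\le p\}$. With slack variables it becomes

$$\{y\ge0:A^ty=p\},\qquad A=\begin{bmatrix}I\\ B\\ I\end{bmatrix},$$

and its facets correspond to the rows of $A$. Every transversal is the support of a vertex, so it consists of linearly independent rows. Any two rows from different classes lie in some transversal. Therefore the two copies of $e_j^t$ in $A$ belong to the same class.

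A class has at most three elements, so these $k$ pairs of rows lie in $k$ different classes. Hence the first $k$ rows of $A$ form a transversal. They correspond to the facets whose normals are the columns of $\tilde B$. By Lemma 5.1, $\tilde B$ has a hidden $K$ arrangement with blocks of size at most two. By Lemma 4.1, $G$ has a cut with at least $c$ edges. ∎

*Remark* 5.1. The corresponding problem for cubes behaves differently. By Theorem 5.1, a positive instance has exactly one valid partition, and a partition can be checked in polynomial time. So the problem lies in the class UP of problems with unique certificates, and it is not NP-complete unless NP = UP. If we are also told which $d$ normals belong to one vertex, Lemma 5.1 and Theorem 3.2 solve it in polynomial time. We do not know whether this extra information can be dispensed with.
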